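# Minimax tomography beyond Pauli measurements: the price of removing sampling mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrie and Blume-Kohout showed that non-adaptive Pauli tomography of a qubit has minimax relative entropy risk $\Omega(1/\sqrt N)$. We extend their bound to every measurement on the $N$ samples, adaptive or collective, and prove that the extension is tight. For measurements that are signed combinations of Pauli protocols with total weight $e^\nu$, the minimax risk has order $1/\sqrt{N(1+\nu)^3}+(\log N)/N$. For $1\ll\nu\ll N^{1/3}/\log^{2/3}N$ we find the exact constant. The same argument shows that two separated parties cannot estimate a two-qubit state faster than $1/\sqrt N$ using classical communication, even with unlimited quantum memory. To reach the unrestricted rate they need at least $N^{1/3}$ ebits, up to logarithms.

---

The accuracy of quantum state tomography depends on which measurements are available. Ferrie and Blume-Kohout [1] proved that if $N$ samples are measured non-adaptively in the Pauli bases, the worst-case relative entropy risk of every estimator is asymptotically at least
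$$\frac{e^{-1/2}}{4}\,\frac{\sqrt{D-1}}{\sqrt N},\tag{1}$$
with $D=3$ for a qubit and $D=2$ for a rebit. They called the cause *sampling mismatch*. A nearly pure state can give random outcomes in every measured basis, and this noise hides its small eigenvalue.

Later work extended the non-adaptive lower bound to high dimension [2] and showed how to evade it with richer measurements. Adapting the basis restores $1/N$ scaling up to logarithms [3–6]. For a qubit with unrestricted measurements, Acharya and Guţă found the rate $(\log N)/N$ [4]. Fisher information arguments show that adaptivity can fail when samples are measured one at a time with noisy [7] or local [8,9] detectors. These arguments do not cover joint operations on many samples, a case that Tsang explicitly left open in his study of interferometry [9].

These results do not say how far from Pauli tomography a measurement must be in order to beat Eq. (1) by a given amount. In this Letter we determine that tradeoff, from Eq. (1) down to the unrestricted rate, and construct measurements that attain it.

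**Prerequisites:** The loss is $S(\rho\|\hat\rho)=\mathrm{Tr}\,\rho(\log\rho-\log\hat\rho)$, with natural logarithms, and the risk is its expectation. We write outcome sets as finite. The lower bounds hold for general outcome spaces, with total variation in place of the $\ell_1$ norm.

A *Pauli protocol* measures each qubit in one of the bases $X,Y,Z$, or each rebit in one of $X,Z$. The order and the bases may depend on random bits and earlier outcomes, and the results may be processed classically in any way. A POVM $M$ on all $N$ samples has *negativity at most $\nu$* if
$$M_y=(1+r)M_y^+-rM_y^-,\qquad r\ge0,\quad 1+2r\le e^\nu,\tag{2}$$
where $M^\pm$ are POVMs of Pauli protocols. This is a logarithmic robustness, of the kind used to quantify entanglement and magic [10].

We use two elementary facts.

1. Suppose $\{E_s\}$ is a Pauli protocol and $M_y=\sum_sK(y|s)E_s$, where $K$ is real, $\sum_yK(y|s)=1$ and $\sum_y|K(y|s)|\le e^\nu$. Then Eq. (2) holds: split $K$ into positive and negative parts, and pad both equally.
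2. Negativities at most add when disjoint batches are measured in sequence, even adaptively: pad so that $r$ does not depend on earlier outcomes, and expand the product.

Every POVM on $N$ qubits has $\nu\le N\log3$. Indeed, measure random Pauli bases, let $\phi_t$ be the observed eigenprojectors, and take $K(y|s)=\mathrm{Tr}[M_y\bigotimes_t(3\phi_t-\mathbb 1)]$.

Let $R(N,\nu)$ be the infimum of the worst-case risk over all measurements of negativity at most $\nu$ and all estimators.

**Minimax risk:** Our main result is the following.

**Theorem 1.** *Let $D\in\{2,3\}$.*

*(a) For all $N\ge2$ and $\nu\ge0$, up to absolute constants,*
$$R(N,\nu)\asymp\frac1{\sqrt{N(1+\nu)^3}}+\frac{\log N}N.\tag{3}$$

*(b) If $\nu\to\infty$ and $\nu^3\log^2N=o(N)$, then*
$$R(N,\nu)=(\kappa+o(1))\frac{\sqrt{D-1}}{\sqrt{N\nu^3}},\qquad \kappa=\frac{3\pi^3}{16\sqrt2}\approx4.11.\tag{4}$$

*(c) For all $N\ge2$, $R(N,0)\ge0.154\sqrt{(D-1)/N}$.*

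Since $e^{-1/2}/4<0.152$, part (c) contains Eq. (1) and extends it to finite $N$ and adaptive protocols. By part (a), the unrestricted rate is attainable exactly when $\nu=\Omega(N^{1/3}/\log^{2/3}N)$.

The lower bound starts from the noisy coin of Refs. [1,11]. For $\nu>0$ the data are a *signed* post-processing of the coin flips, so the data processing inequality no longer compares them with the coin. We instead continue the outcome distribution to complex values of the small eigenvalue $p$. Its $\ell_1$ norm is $e^{O(1+\nu)}$ on a disc of radius about $\sqrt{(1+\nu)/N}$. On the physical half of the disc's real diameter, the norm is exactly $1$. The maximum principle then forces the distribution to be nearly constant on a disc smaller by a factor of order $(1+\nu)^2$. This gives the first term of Eq. (3).

For Eq. (4) we replace the disc by an extremal domain. The distribution then behaves like a band-limited function of $\sqrt p$, and we apply Bohman's inequality [12]. The same extremal problem underlies the $\pi$-corrected Heisenberg limit [13]. Appendix A gives the details.

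**Estimators:** As in two-step adaptive tomography [3,4], we first spend a small fraction of the samples on finding the Bloch direction. It remains to estimate $p=\mathrm{Tr}\,\rho\Pi$ for a known projector $\Pi$. Pauli data suffice unless $p$ is near $0$ or $1$.

For small $p$, imagine measuring $\Pi$ on every remaining sample, obtaining a frequency $x$, and reporting
$$a=(\sqrt x+\sqrt v\,W)^2+v.\tag{5}$$
Here $W$ is independent noise with Bohman's extremal density, scaled to unit variance. The last term hedges the estimate away from zero, in the spirit of Ref. [14]. We show that this estimator has risk essentially at most $2v$, even at $p=0$.

Measuring $x$ exactly requires too much negativity. But the added noise makes the distribution of $a$ a smooth function of $x$. When $2v$ slightly exceeds the value in Eq. (4), a collective measurement of negativity $\nu$ reproduces that distribution almost perfectly. Appendix B proves this by combining convex duality with complex analysis, a strategy also used in population recovery [15]. We make no claim about the circuit size of this measurement.

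**Improving on local measurements:** Now let $\rho$ be a two-qubit state, with Alice holding one qubit of each sample and Bob the other. They share $Q$ ebits. They may use any local operations and classical communication (LOCC), including joint operations on all the qubits in one laboratory. Call the minimax risk $R_{\rm LOCC}(N,Q)$. Allowing every POVM whose effects have positive partial transpose gives a risk $R_{\rm PPT}(N,Q)\le R_{\rm LOCC}(N,Q)$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that for all $N\ge2$ and $Q\ge0$,*
$$c\left[\frac1{\sqrt{N(1+Q)^3}}+\frac{\log N}N\right]\le R_{\rm PPT}(N,Q)\le C\left[\frac1{\sqrt{N(1+Q)^3}}+\frac1N\right]\log^5N.$$
*Moreover, $R_{\rm LOCC}(N,0)\asymp N^{-1/2}$ and $R_{\rm LOCC}(N,Q)\le C[(1+Q)^{-2}+N^{-1}]\log^7N$.*

Thus arbitrary local bases, adaptivity and local quantum memory together fail to remove sampling mismatch. Up to logarithms, $N^{1/3}$ ebits are necessary and sufficient to remove it with PPT measurements. For LOCC the threshold lies between $N^{1/3}$ and $N^{1/2}$. We have not determined that threshold, nor the exact constant in Theorem 1 for bounded $\nu$.

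## Appendix A: The minimax risk of a signed coin

Put $\ell(p,a)=p\log(p/a)-p+a$, and let $\mathrm{kl}(p,a)=\ell(p,a)+\ell(1-p,1-a)$ be the binary relative entropy. We use the elementary inequalities
$$(\sqrt p-\sqrt a)^2\le\ell\le\mathrm{kl}\le\frac{(p-a)^2}{a(1-a)},\qquad \mathrm{kl}\le\frac{\ell}{1-\max(p,a)}.\tag{6}$$

Fix $\alpha\in(0,1)$ and a real $\gamma\ne0$. Set
$$q=\alpha+\gamma p,\qquad\beta=\frac{\gamma^2}{\alpha(1-\alpha)},\qquad\sigma=\frac1{\sqrt{\beta N}}.$$
A *signed coin of negativity $\nu$* is a family
$$F(p)=\sum_{x\in\{0,1\}^N}q^{|x|}(1-q)^{N-|x|}K_x$$
with two properties. Each $K_x$ is a signed measure of total mass $1$ with $\|K_x\|_1\le e^\nu$. For $0\le p\le1$, $F(p)$ is a probability distribution.

**Proposition 3.** *For any estimator $a$ based on an outcome drawn from $F(p)$, the risk $\sup_{p\in[0,1]}\mathbb E\,\ell(p,a)$ is at least:*

*(i) $c/\sqrt{N(1+\nu)^3}$ if $1+\nu\le N$, where $c=c(\alpha,\gamma)>0$;*

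*(ii) $(2\kappa-o(1))\,\sigma\nu^{-3/2}$ if $\nu\to\infty$ and $\nu=o(N)$;*

*(iii) $0.309\,\sigma$ if $\nu=0$, $\gamma=1-2\alpha>0$, $\beta\ge2$ and $N\ge2$.*

*Proof.* For complex $p$, let $u(p)=\log\|F(p)\|_1$. This function is nonnegative and continuous. It is subharmonic because $F$ is a vector-valued polynomial, and it vanishes on $[0,1]$. If $\operatorname{Re}w>0$, then $|w|\le\operatorname{Re}w+(\operatorname{Im}w)^2/(2\operatorname{Re}w)$. So on a fixed disc $|p|\le p_0\le1$,
$$u(p)\le\nu+N\log(|q|+|1-q|)\le\nu+(1+C|p|)\frac{(\operatorname{Im}p)^2}{2\sigma^2}.\tag{7}$$

We also use $\omega(w)=\frac2\pi\arg\frac{1+w}{1-w}$, which is bounded and harmonic on the upper half of the unit disc. It equals $0$ on the diameter and $1$ on the arc, and $\omega(w)\le2\operatorname{Im}w$ for $|w|\le1/2$. Its two boundary discontinuities do not affect the maximum principle for bounded functions.

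*(i)* Let $p_1=p_0\sqrt{(1+\nu)/N}$. By Eq. (7), $u\le C(1+\nu)$ on $|p|\le p_1$, with $C\ge1$. The function $u(p_1w^2)$ vanishes for $-1\le w\le1$. Hence $u(p_1w^2)\le C(1+\nu)\omega(w)$ on the half-disc, and
$$u(p)\le1\quad\text{for}\quad|p|\le p_2:=\frac{p_1}{4C^2(1+\nu)^2}.$$
The Schwarz lemma gives $\|F(p_2/4)-F(0)\|_1\le(e+1)/4<1$. These two distributions therefore share mass at least $1/2$. By Eq. (6), $\ell(0,a)+\ell(p_2/4,a)\ge p_2/8$ for every $a$. So one of the two risks is at least $p_2/32$.

*(ii)* We first sharpen the growth bound near $p=0$. On the strip $0\le\operatorname{Im}\lambda\le\pi/2$, define
$$Z(\lambda)=\frac2\pi(\lambda\coth\lambda-1),\qquad\Psi(\lambda)=\frac1\pi\left[\lambda(1+\coth^2\lambda)-\coth\lambda\right].$$
Both are holomorphic near the closed strip and have bounded imaginary parts on it. On the real axis, $\Psi$ is real and $Z\ge0$. Near zero,
$$Z=\frac{2\lambda^2}{3\pi}+O(\lambda^4),\qquad\Psi=\frac{4\lambda}{3\pi}+O(\lambda^3).$$
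At $\lambda=\tau+i\pi/2$ we have $\coth\lambda=\tanh\tau=\operatorname{Im}Z$. Thus on the top edge,
$$\operatorname{Im}\Psi=\tfrac12+\tfrac12(\operatorname{Im}Z)^2.\tag{8}$$

Let $b=\sqrt{2\nu}$, so that $b\sigma\to0$. Fix $L$, and consider the subharmonic function $V(\lambda)=b^{-2}u(b\sigma Z(\lambda))$ on the part of the strip with $|\operatorname{Re}\lambda|\le L$. For large $N$ it vanishes on the bottom edge. By Eq. (7), it is at most $\frac12+\frac12(\operatorname{Im}Z)^2+o(1)$ throughout this rectangle. Comparing boundary values using Eq. (8) gives
$$V(\lambda)\le\operatorname{Im}\Psi(\lambda)+o(1)\operatorname{Im}\lambda+C\left[\omega(e^{\lambda-L})+\omega(-e^{-\lambda-L})\right],\tag{9}$$
where $C$ is independent of $L$. Near zero, the last term is $O(e^{-L})\operatorname{Im}\lambda$.

A holomorphic function $\phi$ that is real on the real axis satisfies $\operatorname{Im}\phi(\lambda)=(\phi'(0)+O(|\lambda|))\operatorname{Im}\lambda$. Apply this to $\Psi$ and to the locally invertible function $\sqrt Z=\sqrt{2/(3\pi)}\,\lambda+O(\lambda^3)$. Given $\epsilon>0$, choose $L$ large and substitute $s=\sqrt{b\sigma Z(\lambda)}$ in Eq. (9). Since $u(s^2)$ is even in $s$, we find for all large $N$ that
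$$u(s^2)\le T|\operatorname{Im}s|\quad\text{for }|s|\le c_\epsilon\sqrt{b\sigma},\qquad T^2=(1+\epsilon)\frac{8b^3}{3\pi\sigma}.$$
Now $T\sqrt{b\sigma}\asymp b^2$ and $b\to\infty$. So $G(s)=F(s^2/T^2)$ eventually satisfies $\|G(s)\|_1\le e^{|\operatorname{Im}s|}$ on $|s|\le3b$.

Draw $s$ uniformly from $[b,3b]$, draw the outcome from $G(s)$, and put $\xi=T\sqrt a-s$. For $t>1$,
$$\mathbb Ee^{it\xi}=\frac1{2b}\int_b^{3b}e^{-its}\sum_ye^{itT\sqrt{a(y)}}G_y(s)\,ds.$$
Move the path to the lower semicircle with the same endpoints. There the integrand has modulus at most $e^{-(t-1)|\operatorname{Im}s|}$, so
$$|\mathbb Ee^{it\xi}|\le\frac{\pi}{2b(t-1)}\longrightarrow0.\tag{10}$$

The rescaled loss is
$$T^2\ell(s^2/T^2,a)=\xi^2+2s\xi-2s^2\log(1+\xi/s).$$
It is at least $\xi^2$, and it tends to $2\xi^2$ locally uniformly as $s\to\infty$. Along any subsequence on which its mean is bounded, the laws of $\xi$ are therefore tight. By Eq. (10), every limit law has a characteristic function that vanishes outside $[-1,1]$.

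Bohman's inequality [12] states that every such law has second moment at least $\pi^2$. Fatou's lemma gives $\liminf T^2\,\mathbb E\ell\ge2\pi^2$. Since $2\pi^2/T^2=2\kappa\sigma\nu^{-3/2}/(1+\epsilon)$, letting $\epsilon\to0$ proves (ii).

*(iii)* Here the $K_x$ are probability distributions, so we may reveal the flips $x$ to the estimator. Let $P_0,P_1$ be their laws at $p=0$ and $p=p_*:=5\sigma/4\le1$. The Bhattacharyya coefficient of one flip is $\cos\vartheta$, where
$$\vartheta=\int_\alpha^{\alpha+\gamma p_*}\frac{dq}{2\sqrt{q(1-q)}}\le\frac{\sqrt\beta\,p_*}2=\frac5{8\sqrt N}.$$
The coefficient $B$ of all $N$ flips thus satisfies $B^2\ge(1-\frac{25}{64N})^N\ge(103/128)^2$.

Give the two points prior weights $2/3$ and $1/3$. The Bayes estimator is the posterior mean. Its Bayes risk is $\frac{p_*}3\mathbb E_1\log(1+z^2)$, where $z=\sqrt{2P_0/P_1}$. We have $\mathbb E_1z=\sqrt2B$ and $\mathbb E_1z^2=2$, and $\log(1+z^2)+z^2/8$ is convex. By Jensen's inequality the risk is at least
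$$\frac{5\sigma}{12}\left[\log(1+2B^2)-\frac{1-B^2}4\right]>0.309\,\sigma.\qquad\blacksquare$$

## Appendix B: Measurements that attain the bound

We need two lemmas. The first controls the estimator in Eq. (5). Let $W$ have density
$$\frac{4\cos^2(\pi w/2)}{\pi^2(1-w^2)^2}=\frac1{\pi^2}\left|\int_{-\pi/2}^{\pi/2}e^{itw}\cos t\,dt\right|^2.$$
By symmetry and Plancherel's theorem, $W$ has mean $0$ and variance $1$, and its characteristic function vanishes outside $[-\pi,\pi]$.

**Lemma 4.** *For every $s>0$, $\mathbb E\log[(s+W)^2+1]\ge\log s^2$.*

*Proof.* For $\operatorname{Im}z>0$,
$$\mathbb E\frac1{z-W}=\frac z{z^2-1}-\frac{2i}\pi\,\frac{1+e^{i\pi z}}{(z^2-1)^2}.$$
Indeed, the right side is entire and tends to zero at infinity in the closed upper half-plane. Its imaginary part on the real line is $-\pi$ times the density of $W$.

Let $\Lambda(s)=\mathbb E\log|s+i-W|-\log s$, which tends to zero as $s\to\infty$. Integrating its derivative gives
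$$\Lambda(s)=\int_s^\infty\frac4{t(t^4+4)}\left[1-\frac2\pi\,\frac{t^2(2-t^2)}{t^4+4}\right]dt-\frac2\pi\operatorname{Im}\int_{s+i}^{\infty+i}\frac{e^{i\pi z}\,dz}{(z^2-1)^2}.$$
The bracket exceeds $1/2$. So the first term is at least $\frac18\log(1+4/s^4)\ge\frac1{2(s^4+4)}$.

In the second term, rotate the path to the vertical ray above $s+i$. On that ray $|z^2-1|^2\ge s^4+4$, so the term has modulus at most $\frac{2e^{-\pi}}{\pi^2(s^4+4)}$. Hence $\Lambda(s)>0$, and the lemma follows because $W$ is symmetric. $\blacksquare$

The second lemma approximates a rapidly oscillating function on a half-line by low frequencies. Put $A_*=\sqrt{8/(3\pi)}$.

**Lemma 5.** *Fix $0<A<A_*$. There is $c>0$ such that the following holds for all sufficiently large $h$. For every finite $X\subset[0,\infty)$ and every $t\in[0,A]$, there is a finite sum $g(z)=\sum_jc_je^{ih\zeta_jz}$, with real $\zeta_j$, such that*
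$$\sum_j|c_j|e^{h\zeta_j^2/2}\le e^{h/2},\qquad\max_{z\in X}\left|g(z)-e^{-z/h^{10}}\cos(ht\sqrt z)\right|\le e^{-ch}.$$

*Proof.* Write $f$ for the target function. For a complex measure $\mu$ on $X$, put $\hat\mu(\zeta)=\int e^{ih\zeta z}d\mu(z)$. The admissible sums form a convex balanced set. By Hahn–Banach, the distance from $f$ to this set is
$$\sup_{\|\mu\|_1\le1}\left[\Big|\int f\,d\mu\Big|-\sup_{\zeta\in\mathbb R}e^{h(1-\zeta^2)/2}|\hat\mu(\zeta)|\right].$$
Since $|f|\le1$, it suffices to bound $|\int f\,d\mu|$ when the inner supremum is at most $1$.

For such $\mu$ we also have $|\hat\mu|\le1$ on the closed upper half-plane. The Poisson inequality gives $|\hat\mu|\le e^{-hU}$ there, where
$$U(\zeta)=\frac{\operatorname{Im}\zeta}{2\pi}\int_{-1}^1\frac{1-y^2}{|\zeta-y|^2}\,dy.$$
This function extends continuously to the real line, with values $\max(1-\zeta^2,0)/2$.

Let $\mathcal C$ be the boundary of the region $\{\operatorname{Im}\zeta>0,\ \operatorname{Re}(\zeta^2)<1/2,\ |\zeta|<L\}$, where $L>1$ satisfies $L/(L+1)>A/A_*$. Define $U_0(\zeta)=A^2\operatorname{Im}\zeta/(4|\zeta|^2)$ for $\operatorname{Im}\zeta>0$, and $U_0=0$ otherwise. Then $U>U_0$ on each part of $\mathcal C$:

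- On the real segment, $U\ge1/4$.
- On the hyperbola, $|\zeta^2-y^2|\le|\zeta|^2$ for $|y|\le1$. Pairing $y$ with $-y$ and using the AM–GM inequality gives $U\ge A_*^2\operatorname{Im}\zeta/(4|\zeta|^2)$.
- On the circular arc, $U\ge A_*^2\operatorname{Im}\zeta/(4(L+1)^2)$.

By compactness, $U-U_0$ has a positive minimum on $\mathcal C$. Put $\delta=h^{-11}$, and modify $\mathcal C$ to pass below the origin along $|\zeta|=\delta$. Call the new contour $\mathcal C'$. By continuity of $U$, there is $c'>0$ such that $U(\zeta+i\delta)-U_0(\zeta)\ge c'$ on $\mathcal C'$ for all large $h$.

Set $\chi=iht^2y(1-y)/\zeta$. Expanding in power series and using $\int_0^1y^k(1-y)^kdy=k!^2/(2k+1)!$ gives
$$\cos(ht\sqrt z)=\frac1{2\pi i}\oint_{\mathcal C'}\int_0^1(1+2\chi)\,e^{\chi}\,e^{ih\zeta z}\,dy\,\frac{d\zeta}\zeta.$$
Multiply by $e^{-h\delta z}$ and integrate against $\mu$. This replaces $e^{ih\zeta z}$ by $\hat\mu(\zeta+i\delta)$. Since $|e^\chi|\le e^{hU_0(\zeta)}$, we obtain $|\int f\,d\mu|\le Ch\delta^{-2}e^{-c'h}$. Any $c<c'$ now works. $\blacksquare$

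**Proposition 6.** *Fix an integer $D\ge2$. Let $\Pi$ be a known projector with $\mathbb 1-2\Pi=\sum_{i=1}^Dn_iP_i$, where the $P_i$ are tensor products of Pauli operators and $\sum_in_i^2=1$. Put $p=\mathrm{Tr}\,\rho\Pi$. For every $\epsilon>0$ there is $C_\epsilon$ such that, whenever $\nu\ge C_\epsilon$, some measurement of negativity at most $\nu$ on $N$ samples gives an estimate $a$ with*
$$\sup_\rho\mathbb E\,\mathrm{kl}(p,a)\le(1+\epsilon)\kappa\sqrt{\frac{D-1}{N\nu^3}}+\frac{C_\epsilon}N.\tag{11}$$
*For every $\nu\ge0$, risk $O([N(1+\nu)^3]^{-1/2}+N^{-1})$ is attainable.*

*Proof.* Put $O=\mathbb 1-2\Pi$. With probability $|n_i|/\sqrt D$, measure $\mathrm{sgn}(n_i)P_i$. With the remaining probability, output a random sign. This Pauli protocol has effects $E_\pm=(\mathbb 1\pm O/\sqrt D)/2$. Repeating it gives an unbiased estimate $\tilde p$ that is an average of bounded independent variables.

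For bounded $\nu$, use all samples in this way and clip $\tilde p$ to $[\frac1{2\sqrt N},1-\frac1{2\sqrt N}]$. By Eq. (6), the risk is $O(N^{-1/2})$. So it suffices to prove Eq. (11), with $1+O(\epsilon)$ in place of $1+\epsilon$ and with $\epsilon<1/10$.

Bounded $N$ is handled by reporting $1/2$. Reducing $\nu$ to $N^{1/3}$ costs only $O(1/N)$. We therefore assume that $\nu$ is large and $N\ge\nu^3$. Below, $C$ may depend on $\epsilon$ and $D$, and $o(\cdot)$ refers to $\nu\to\infty$, uniformly in $N$ and $\rho$.

*Step 1: localization.* Use $\lceil\epsilon N\rceil$ samples to obtain $\tilde p$, leaving $m$ samples. Set
$$\sigma^2=\frac{D-1}{4m},\quad h=2(1-\epsilon)\nu,\quad A=(1-\epsilon)A_*,\quad v=\frac{\pi^2\sigma}{A^2h^{3/2}},\quad\theta=\min(\nu^2\sigma,\epsilon).$$
Then $2v=(1+O(\epsilon))\kappa\sqrt{(D-1)/(N\nu^3)}$, $mv\ge1$ and $\sigma/\theta\le C\nu^{-3/2}$. The error $\Delta=|\tilde p-p|$ satisfies $\mathbb E\Delta^k\le C\sigma^k$ for $k\le6$.

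If $\theta\le\tilde p\le1-\theta$, report $\tilde p$. By Eq. (6), this case contributes at most $C\sigma^2/\theta\le o(v)+C/N$.

The other two cases are exchanged by $\Pi\leftrightarrow\mathbb 1-\Pi$, so suppose $\tilde p<\theta$. We will report one of the values
$$a_j=j\epsilon v,\qquad1\le j\le J:=\lceil2\theta/(\epsilon v)\rceil\le C\nu^{7/2}.$$
All of them are at most $3\theta$. If $p>2\theta$, then $\Delta>\theta$ and $|p-a_j|\le3\Delta$. The loss is then at most $C\Delta^2/v\le C\Delta^6/(\theta^4v)$, which has expectation $O(v\nu^{-3})$. It remains to treat $p\le2\theta$.

*Step 2: an ideal measurement.* Measure $\hat x=\frac1m\sum_t\Pi^{(t)}$ on the remaining samples. The result is $x=k/m$ with $k\sim\mathrm{Bin}(m,p)$. Form $a$ by Eq. (5).

Given $x$, we have $\mathbb Ea=x+2v$. Lemma 4 and $a\ge v\ge1/m$ give $\mathbb E\log a\ge\log\max(x,1/m)$. Hence
$$\mathbb E\,\ell(p,a)\le2v+p\,\mathbb E\log\frac{mp}{\max(k,1)}\le2v+\frac3m.$$
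The last step uses $\log y\le y-1$ and
$$\mathbb E\frac1{\max(k,1)}\le\mathbb E\left[\frac1{k+1}+\frac3{(k+1)(k+2)}\right]\le\frac1{mp}+\frac3{(mp)^2}.$$
At $p=0$ the bound is immediate.

Round $a$ up to a multiple of $\epsilon v$ and cap it at $a_J$. This adds at most $\epsilon v$ to the loss, because $\partial_a\ell\le1$ and $a_J\ge p$.

Let $f_j(x)$ be the probability of reporting $a_j$ given $x$. For $j<J$, it is the probability that $\sqrt{x/v}+W$ lies in a symmetric set of length at most $2\sqrt\epsilon<1$. Fourier inversion gives
$$f_j(x)=\int_0^\pi w_j(t)\cos\left(t\sqrt{x/v}\right)dt,\qquad\int_0^\pi|w_j(t)|\,dt\le1.\tag{12}$$

*Step 3: lowering the negativity.* For real $\varphi$,
$$e^{-i\varphi O}=\sum_{s=\pm1}(\cos\varphi-is\sqrt D\sin\varphi)E_s.$$
Both coefficients have modulus at most $e^{(D-1)\varphi^2/2}$. Put $\hat z=\hat x/(\sigma\sqrt h)$ and take tensor products. Then $e^{ih\zeta\hat z}$ is a combination of the effects $E_{\mathbf s}=\bigotimes_tE_{s_t}$, with coefficients of modulus at most $e^{h\zeta^2/2}$.

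With $z=x/(\sigma\sqrt h)$ we have $\pi\sqrt{x/v}=hA\sqrt z$. So Lemma 5 applies to every cosine in Eq. (12). Take real parts and use convexity. For each $j<J$ we obtain a real function $g_j$ on the spectrum of $\hat x$ such that
$$|g_j(x)-e^{-z/h^{10}}f_j(x)|\le\eta:=e^{-ch},\qquad g_j(\hat x)=\sum_{\mathbf s}G_j(\mathbf s)E_{\mathbf s},$$
where $G_j$ is real and $|G_j|\le e^{h/2}$. Define
$$M_j=\frac{g_j(\hat x)+\eta}{1+2J\eta}\quad(j<J),\qquad M_J=\mathbb 1-\sum_{j<J}M_j.$$
This is a POVM, since $0\le g_j+\eta\le f_j+2\eta$. It is a signed post-processing of $\{E_{\mathbf s}\}$ of total weight at most $1+2J(e^{h/2}+1)$. For large $\nu$ this is at most $e^\nu$, so $M$ has negativity at most $\nu$.

The outcome distributions of $M$ and the ideal measurement differ in $\ell_1$ norm by at most
$$2h^{-10}\,\mathbb Ez+CJ\eta\le C\nu^{-17/2}.$$
Every loss $\ell(p,a_j)$ is at most $C\theta^2/v\le Cv\nu^7$. So using $M$ adds only $o(v)$ to the risk. Finally, Eq. (6) gives $\mathrm{kl}\le\ell/(1-3\epsilon)$ in this range. Combining the cases, the risk is at most $(1+O(\epsilon))2v+o(v)+C/N$. $\blacksquare$

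## Appendix C: Minimax risk for qubits and rebits

*Lower bounds in Theorem 1.* Let $P_1,\dots,P_D$ be the measured Pauli operators, and put
$$\tau_0=\tfrac12\Big(\mathbb 1+\sum_iP_i\Big),\qquad\tau_1=\tfrac12\Big(\mathbb 1-\sum_iP_i\Big).$$
These are not states, but they assign probability $0$ or $1$ to every Pauli outcome. A Pauli protocol therefore maps each product $\tau_x=\bigotimes_t\tau_{x_t}$ to a probability distribution. If $M$ satisfies Eq. (2), then $K_x(y)=\mathrm{Tr}\,M_y\tau_x$ has $\|K_x\|_1\le e^\nu$.

For $0\le p\le1$, consider the states
$$\rho_p=\frac12\Big(\mathbb 1+\frac{1-2p}{\sqrt D}\sum_iP_i\Big)=(1-q)\tau_0+q\tau_1,\qquad q=\frac{1-D^{-1/2}}2+\frac p{\sqrt D}.$$
Their outcome distributions form a signed coin with $\beta=4/(D-1)$, so $2\sigma=\sqrt{(D-1)/N}$. Let $\Pi$ project onto the kernel of $\rho_0$. Monotonicity of relative entropy gives $S(\rho_p\|\hat\rho)\ge\ell(p,\mathrm{Tr}\,\Pi\hat\rho)$. Proposition 3 now gives part (c), the lower bound in (b), and the first term in (a) when $1+\nu\le N$. For larger $\nu$, the second term in (a) dominates.

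The second term is due to Ref. [4], and we include a short proof. Take two real pure states with inner product $1-1/N$. Their $N$-fold products have inner product at least $1/4$, so the two outcome distributions of any measurement share mass at least $1-\sqrt{15}/4$. For any $\hat\rho$, the two losses sum to at least twice the entropy of the equal mixture. That mixture has an eigenvalue $1/(2N)$, so the risk is $\Omega((\log N)/N)$.

*Upper bounds in Theorem 1.* Use Pauli measurements on $\lceil\epsilon N\rceil$ samples to estimate the Bloch vector $\mathbf r$, with $\mathbb E|\tilde{\mathbf r}-\mathbf r|^2\le C_\epsilon/N$. Let $\mathbf n$ be a unit vector along $\tilde{\mathbf r}$, chosen arbitrarily if $\tilde{\mathbf r}=0$. Apply Proposition 6 to the other samples with $\Pi=(\mathbb 1-\sum_in_iP_i)/2$. Report $\hat\rho=a\Pi+(1-a)(\mathbb 1-\Pi)$.

Write the entropy of a state with Bloch vector $\mathbf r$ as $H(1-|\mathbf r|^2)$. Then
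$$S(\rho\|\hat\rho)=\mathrm{kl}(p,a)+H(1-(\mathbf n\cdot\mathbf r)^2)-H(1-|\mathbf r|^2).$$
The series $H(1-y)=\log2-\sum_{k\ge1}y^k/[2k(2k-1)]$ shows that $H$ is increasing and concave. Also $H(0)=0$ and $H(y)=O(y\log(2/y))$.

The entropy difference is therefore at most $H(r_\perp^2)$, where $r_\perp^2=|\mathbf r|^2-(\mathbf n\cdot\mathbf r)^2\le|\tilde{\mathbf r}-\mathbf r|^2$. By Jensen's inequality, its mean is $O_\epsilon((\log N)/N)$. A fixed $\epsilon$ gives (a). In the range of (b) this term is negligible, and letting $\epsilon\to0$ gives (b). $\blacksquare$

## Appendix D: Minimax risk for two laboratories

*Lower bound in Theorem 2.* We use partial transposition $\Gamma$ of Werner states, as in quantum data hiding [16]. Let $\Phi_K$ be the maximally entangled projector of Schmidt rank $K$. Then $\Phi_K^\Gamma=\mathbb F/K$, where $\mathbb F$ is the swap. Put $\tau_1=\Phi_2^\Gamma$ and $\tau_0=(\mathbb 1-\Phi_2)^\Gamma/3$. With $\Pi$ the singlet projector,
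$$\rho_p:=p\Pi+\frac{1-p}3(\mathbb 1-\Pi)=(1-q)\tau_0+q\tau_1,\qquad q=\frac12-p.$$
Let $K=2^Q$, and let $M$ be a PPT measurement on the samples and ebits. Since $M^\Gamma$ is a POVM and $\tau_x^\Gamma$ is a state,
$$\sum_y\left|\mathrm{Tr}\,M_y(\tau_x\otimes\Phi_K)\right|\le\|\tau_x^\Gamma\otimes\Phi_K^\Gamma\|_1=K.$$
So the data form a signed coin of negativity $Q\log2$. Proposition 3(i) and the two-state argument of Appendix C give the lower bound.

*From projectors to states.* The upper bounds use iterative refinement, following the approach of Refs. [5,6]. For $B>0$ with eigenvalues $b_i$, and Hermitian $X$, let
$$g_B(X)=\int_0^\infty\mathrm{Tr}\left[X(B+s)^{-1}X(B+s)^{-1}\right]ds=\sum_{ij}|X_{ij}|^2\,\frac{\log b_i-\log b_j}{b_i-b_j}.$$
Entries are taken in the eigenbasis of $B$, and the quotient is $1/b_i$ when $b_i=b_j$. This quadratic form is the Hessian of $\mathrm{Tr}\,B\log B$. It is decreasing in $B$ and homogeneous of degree $-1$ in $B$. For $Y>0$, Taylor's formula and $\log\mathrm{Tr}\,Y\le\mathrm{Tr}\,Y-1$ give
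$$S\Big(\rho\,\Big\|\,\frac Y{\mathrm{Tr}\,Y}\Big)\le\int_0^1(1-t)\,g_{(1-t)Y+t\rho}(\rho-Y)\,dt\le g_Y(\rho-Y).\tag{13}$$

Suppose that each *query* to a projector estimates its probability with $|\sqrt a-\sqrt p|\le\sqrt\eta$, where $\eta\ge1/N$. We claim that $O(\log N)$ queries give loss $O(\eta\log N)$. Let $\lambda=C_0\eta$ for a large constant $C_0$. We may assume $\lambda\le1$, since otherwise the maximally mixed estimate suffices.

Maintain a matrix $B\ge\rho+\lambda$, starting from $B=2\cdot\mathbb 1$. In its eigenbasis, query the projectors onto $e_i$, $(e_i+e_j)/\sqrt2$ and $(e_i+ie_j)/\sqrt2$. Each probability is at most $\max(b_i,b_j)$. So we obtain a Hermitian $\tilde\rho$ with
$$|(\tilde\rho-\rho)_{ij}|\le C\sqrt{\eta\max(b_i,b_j)}\le C\sqrt{b_ib_j/C_0}.$$
For large $C_0$ this gives $\pm(\tilde\rho-\rho)\le B/8$. The update $B'=\tilde\rho+\lambda+B/8$ then satisfies
$$\rho+\lambda\le B'\le\rho+\lambda+B/4.$$

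After $O(\log N)$ rounds, $B\le2(\rho+\lambda)$. One more round gives $Y=\tilde\rho+\lambda\ge3B/8$. For $b_i\ge b_j$, the quotient in $g_B$ is at most $[1+\log(b_i/b_j)]/b_i$. By Eq. (13), the loss of $Y/\mathrm{Tr}\,Y$ is at most $\frac83g_B(\rho-Y)=O(\eta\log N)$, as claimed.

If each query succeeds only with probability $2/3$, take the median of $O(\log N)$ repetitions on fresh samples. This uses $L=O(\log^2N)$ queries in all and makes the total failure probability at most $1/N$. Report the maximally mixed state unless $3\lambda/8\le Y\le3$, a condition that holds on success. The loss is then always $O(\log N)$, so the risk is $O(\eta\log N)$. Below we assume $N\ge L$, which excludes only bounded $N$.

*PPT measurements.* Every two-qubit projector satisfies the hypothesis of Proposition 6 with $D=16$. Give each query $\lfloor N/L\rfloor$ samples and negativity $(Q\log2)/L$. By Eq. (6) and Markov's inequality, we can take
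$$\eta=O\left(\frac{L^2}{\sqrt{N(1+Q)^3}}+\frac LN\right).$$
The complete measurement $M$ satisfies Eq. (2) with $1+2r\le K$. Following the standard construction for PPT operations [17], define
$$\widetilde M_y=M_y\otimes\Phi_K+\tfrac12(M_y^++M_y^-)\otimes(\mathbb 1-\Phi_K).$$
This POVM reproduces $M$ when the parties share $\Phi_K$. It is PPT, because Pauli protocols are local and
$$\widetilde M_y^\Gamma=\frac12\sum_\pm(M_y^\pm)^\Gamma\otimes\Big(\mathbb 1\pm\frac{1+2r}K\,\mathbb F\Big)\ge0.$$
This proves the upper bound on $R_{\rm PPT}$.

*LOCC measurements.* For $Q=0$, linear inversion of Pauli data, followed by projection onto the state space, gives $\mathbb E\|\tilde\rho-\rho\|_2^2=O(1/N)$. Equation (13) with $Y=\tilde\rho+N^{-1/2}$ gives risk $O(N^{-1/2})$.

With entanglement, we use the oracle simulation of Buhrman, Cleve and Wigderson [18]. On a batch of $m$ samples, the parties can apply a controlled version of $\sum_t|t\rangle\langle t|\otimes(\mathbb 1-2\Pi^{(t)})$ using $O(\log N)$ ebits. Alice swaps her addressed qubit into a message register and teleports it with the address and control. Bob applies the reflection and teleports them back, and Alice undoes the swap.

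The projectors $\Pi^{(t)}$ commute, so this is a phase oracle for $m$ independent bits of bias $p$. Let $x$ be their mean. Amplitude estimation [19, Theorem 12] uses $O(k)$ oracle calls to give $|a-x|\le2\pi\sqrt{x(1-x)}/k+\pi^2/k^2$ with probability at least $8/\pi^2$. This implies $|\sqrt a-\sqrt x|=O(1/k)$. Also $\mathbb E(\sqrt x-\sqrt p)^2\le1/m$. Dividing the samples and ebits among the $L$ queries gives
$$\eta=O\left(\frac{L^2\log^2N}{(1+Q)^2}+\frac LN\right).$$
This bound is trivial if there are too few ebits to run the procedure. The last claim of Theorem 2 follows. $\blacksquare$
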